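\documentclass[12pt]{article}

\usepackage[hmargin=1.7cm, vmargin={3cm,3cm}, a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm,enumerate,parskip}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\Du}{D^{\mathrm{univ}}}
\newcommand{\Df}{D^{\mathrm{fast}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Enc}{\mathrm{Enc}}

\begin{document}

\title{Power and Limitations of Choosing the Training Distribution When Learning Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An efficient learner can benefit from training on a distribution other than the test distribution. We ask which standard concept classes benefit, and which training distribution is best, when it must be chosen without knowing the target. First, for \emph{every} test distribution, finite automata, decision trees and sparse polynomials are learnable in polynomial time from a training distribution obtained by splicing unlabeled test inputs. All three classes are cryptographically hard to learn when the two distributions coincide. Second, one training distribution is optimal: a computably presented class of polynomial description length has a good training distribution for every test distribution if and only if it is learnable under the universal distribution. In particular, all polynomial-size automata are learnable under the universal distribution, which was known for automata of logarithmic Kolmogorov complexity. Under a standard derandomization assumption, one distribution samplable in expected polynomial time is as good as every efficiently samplable training distribution. Third, under cryptographic assumptions, there are test distributions for which no training distribution suffices for DNF, or for monotone read-once formulas. The latter are learnable with membership queries, but require polynomially many adaptive stages of training.
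\end{abstract}

\section{Introduction}

Learning theory usually takes the training inputs to be drawn from the distribution on which the learner will be tested. In practice, training data are selected, mixed and augmented, so the training distribution is itself a design choice. It is then natural to ask how much a good choice can achieve.

For particular learning methods, a mismatch between the two distributions can lower the test error \cite{gonzalez,canatar}. P\'erez-Guijarro \cite{perez} proved that, if one-way functions exist, a mismatch can help even the best polynomial-time learner. The classes in that proof are built for the purpose: a description of the target is written either into the training probabilities or into the labels of a few special inputs. The existence of natural examples is left open there. Medvedev et al.\ \cite{medvedev} study the same effect under the name of positive distribution shift, and relate it to membership queries. They show that noisy parities and juntas can be learned, for every test distribution, from training distributions that do not depend on the target.

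Much richer classes are learnable when the learner may request labels \emph{adaptively}. These include finite automata \cite{angluin}, decision trees and sparse polynomials \cite{beimel}, and read-once formulas \cite{ahk}, all of which are hard to learn from random examples under cryptographic assumptions \cite{klpv,kv,dv,vardi}. A training distribution, however, is fixed before any label is seen. For exact identification, many rounds of queries are necessary both for automata \cite{balcazar} and for read-once formulas \cite{bshoutycleve}. For approximate learning, one round suffices for DNF under the uniform distribution \cite{feldman}, while some specially constructed classes need many rounds \cite{fischlin}.

A different line of work fixes the training distribution once and for all. Li and Vit\'anyi \cite{lv91} proposed drawing examples from the universal distribution, which favors strings with short descriptions, and gave algorithms for restricted forms of DNF and of automata. Parekh and Honavar \cite{parekh} showed that automata of logarithmic Kolmogorov complexity are learnable in this model. Their result for general automata needs a distribution conditioned on a description of the target.

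In this work, we connect these lines and obtain three results that are, to our knowledge, new. The first is that adaptivity is unnecessary for automata, decision trees and sparse polynomials. For any test distribution, it is enough to take a pool of unlabeled test inputs and train on strings formed by a prefix of one and the remaining suffix of another. This supplies the natural examples requested in \cite{perez}. The second result is that choosing the best training distribution for each test distribution has exactly the power of the model of Li and Vit\'anyi. The third is that this power is strictly less than that of membership queries, even for a standard class. Read-once formulas need only one stage of training if the order of their variables is known, and polynomially many if it is not.

Section \ref{definitions} sets up the model. Section \ref{results} states the results and proves the shorter ones, and Section \ref{conclusions} discusses what remains open. The other proofs are in the appendices.

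\section{Notation and Definitions}\label{definitions}

A concept class is a sequence $\C=\{\C_n\}_{n\in\mathbb{N}}$ of sets of functions $c:\bits^n\to\bits$. We assume throughout that $|\C_n|\le 2^{q(n)}$ for some polynomial $q$. The class is \emph{effective} if some algorithm, with no time bound, lists the truth tables of $\C_n$ given $n$. By a distribution $D$ we usually mean a sequence $\{D_n\}_{n\in\mathbb{N}}$, with $D_n$ on $\bits^n$. It is \emph{computable} if its probabilities are rational and can be listed given $n$. It is \emph{efficiently samplable} if $D_n$ can be sampled in time $\poly(n)$. Polynomials are taken to be nondecreasing. We use the learning model of \cite{perez}.

\begin{definition}\label{def_informative}
A training distribution $D^T$ is sufficiently informative for a class $\C$ and a test distribution $D^E$ if there are a randomized polynomial-time algorithm $\mathcal{A}$ and a polynomial $p$ such that
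\begin{equation}
\mathbb{P}\left(\mathcal{A}(x,\mathcal{T},1^m)\neq c(x)\right)\le \frac1m
\end{equation}
for all $n,m\in\mathbb{N}$ and $c\in\C_n$. Here $x\sim D^E_n$, and $\mathcal{T}$ consists of $p(n,m)$ independent samples from $D^T_n$ labeled by $c$. The probability on the left is called the risk. We write $\DD(\C,D^E)$ for the set of sufficiently informative distributions.
\end{definition}

Note that a single $D^T$ must serve all targets in $\C_n$. It will be convenient to compare training distributions with fixed lists of inputs.

\begin{definition}\label{def_plan}
A plan is a binary string $\pi$ that encodes a nonempty list $Q$ of $n$-bit strings together with an auxiliary string. Given a deterministic polynomial-time algorithm $\B$, the error of $\pi$ on a target $c$ under a measure $D$ is
\begin{equation}
\err_D(\pi,c):=D\{x:\B(\pi,c(Q),x)\neq c(x)\},
\end{equation}
where $c(Q)$ is the list of labels of $Q$. The pair $(\C,D^E)$ has short plans if there are $\B$ and a polynomial $p$ such that, for all $n,m$, some plan of length at most $p(n,m)$ has error at most $1/m$ under $D^E_n$ on every $c\in\C_n$. It has short random plans if the same holds for the expected error of a plan drawn from a distribution that does not depend on $c$.
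\end{definition}

The classes in our positive result are described by one parameter. We write $x_{\le i}$ for the first $i$ bits of $x$ and $x_{>i}$ for the rest, and similarly $x_{<i}$ and $x_{\ge i}$. Let $\F$ be the rationals or a fixed finite field.

\begin{definition}\label{def_rank}
A function $c$ has rank at most $r$ over $\F$ if, for each $i\in\{1,\dots,n\}$, there are maps $\alpha_i:\bits^i\to\F^r$ and $\beta_i:\bits^{n-i}\to\F^r$ such that $c(uv)=\langle\alpha_i(u),\beta_i(v)\rangle$ for all $u,v$. A class has polynomial rank if, over one such field, all its concepts have rank at most $\poly(n)$.
\end{definition}

A deterministic finite automaton (DFA) with $r$ states has rank at most $r$: take $\alpha_i(u)$ to be the indicator vector of the state reached on $u$. A conjunction has rank at most one. Hence decision trees with $r$ leaves, and polynomials over $\F_2$ with $r$ monomials, have rank at most $r$.

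A \emph{monotone read-once formula} is a constant, or a formula over AND and OR in which each variable occurs at most once. It is \emph{ordered} if the indices of its variables increase from left to right. An ordered formula has rank at most $n+2$. Indeed, short-circuit evaluation from left to right only needs to remember the next variable to be read, or the final answer.

\begin{definition}\label{def_universal}
Let $K(x|n)$ be the prefix Kolmogorov complexity of $x$ given $n$. For $x\in\bits^n$, let $\mu_n(x):=2^{-K(x|n)}$, and let $Z_n:=\sum_x\mu_n(x)\le1$. The universal distribution is $\Du_n:=\mu_n/Z_n$.
\end{definition}

We use two standard facts \cite{lvbook}. First, $\mu_n$ can be computably approximated from below. Second, let $\psi$ be a partial computable map from pairs $(n,t)$ of positive integers to rational distributions on $\bits^n$. Then there is a constant $\gamma>0$ such that
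\begin{equation}\label{domination}
\Du_n(x)\ \ge\ \mu_n(x)\ \ge\ \frac{\gamma}{t^2}\,\psi(n,t)(x)
\end{equation}
whenever $\psi(n,t)$ is defined. This is the coding theorem applied to $\sum_t\psi(n,t)/(2t^2)$. Taking $\psi$ uniform gives a constant $\gamma_0>0$ with $\mu_n(x)\ge\gamma_02^{-n}$, and therefore $Z_n\ge\gamma_0$.

Finally, we say that \emph{pseudorandom functions in $\mathsf{NC}^1$ exist} if there is a keyed family $F_k:\bits^\lambda\to\bits$ such that every $F_k$ has a formula of size $\poly(\lambda)$, and polynomial-size oracle circuits distinguish $F_k$, for a random key, from a random function with only negligible advantage. This follows from the non-uniform hardness of factoring Blum integers or of the decisional Diffie--Hellman problem \cite{nr}.

\section{Power and Limitations of the Training Distribution}\label{results}

We start with the natural examples.

\begin{theorem}\label{theorem_rank}
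\leavevmode
\begin{enumerate}[$(i)$]
\item If $\C$ has polynomial rank, then $\DD(\C,D^E)\neq\emptyset$ for every test distribution $D^E$.
\item Let $\C_n$ consist of the DFAs with at most $n$ states, or of the ordered monotone read-once formulas. If pseudorandom functions in $\mathsf{NC}^1$ exist, then some efficiently samplable $D^E$ satisfies $D^E\notin\DD(\C,D^E)$.
\end{enumerate}
\end{theorem}

In words, a suitable training distribution always exists for these classes, although the test distribution itself may fail. Part $(i)$ is unconditional and follows from Lemmas \ref{lemma_splice} and \ref{lemma_plans}. Part $(ii)$ is known in essence and is Lemma \ref{lemma_matched}.

\begin{lemma}\label{lemma_splice}
Let $c$ have rank at most $r$, and let $x^1,\dots,x^M$ and $x$ be independent samples from any distribution on $\bits^n$. There is a deterministic polynomial-time algorithm, depending only on $\F$, that receives these strings and the labels
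\begin{equation}
H_i[a,b]:=c\left(x^a_{\le i}\,x^b_{>i}\right),\qquad 0\le i\le n,\quad 1\le a,b\le M,
\end{equation}
and outputs $c(x)$ with probability at least $1-3nr/(M+1)$.
\end{lemma}

\begin{proof}
The usual approach would build an automaton from the matrices $H_i$ and run it on $x$. Such a run may reach states that the pool $x^1,\dots,x^M$ does not represent, and query algorithms repair this by requesting more labels. We instead solve for all the intermediate states at once. We take this idea from Golowich, Liu and Shetty \cite{gls}, who use it within an adaptive algorithm for language models.

The unknowns are row vectors $w_0,\dots,w_n\in\F^M$, and the equations are
\begin{equation}\label{system}
\sum_a w_0(a)=1,\qquad (w_{i-1}H_{i-1})(b)=(w_iH_i)(b)\quad\text{for all $1\le i\le n$ and all $b$ with $x^b_i=x_i$.}
\end{equation}
The algorithm finds any solution by Gaussian elimination and outputs $\sum_a w_n(a)\,c(x^a)$. If there is no solution, or this value is not a bit, it outputs $0$.

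Say that $x$ is \emph{covered} if, for every $i\in\{1,\dots,n\}$,
\begin{align}
\alpha_i(x_{\le i})&\in\mathrm{span}\{\alpha_i(x^a_{\le i}):1\le a\le M\},\label{prefix}\\
\beta_i(x_{>i})&\in\mathrm{span}\{\beta_i(x^b_{>i}):x^b_i=x_i\}.\label{suffix}
\end{align}
Among $M+1$ vectors in $\F^d$, at most $d$ lie outside the span of the others. Since the $M+1$ strings are exchangeable, \eqref{prefix} fails with probability at most $r/(M+1)$. For \eqref{suffix}, map each string $y$ to the vector in $\F^{2r}$ that holds $\beta_i(y_{>i})$ in its first or second half, according to $y_i$, and zeros in the other half. The same argument bounds the failure probability by $2r/(M+1)$. So $x$ is covered with probability at least $1-3nr/(M+1)$, and we assume that it is.

The system has a solution. Take $w_0=(1,0,\dots,0)$, and for $i\ge1$ let $w_i$ be the coefficients given by \eqref{prefix}. The two sides of an equation in \eqref{system} are then $c(x_{<i}\,x^b_{\ge i})$ and $c(x_{\le i}\,x^b_{>i})$. These are labels of the same string when $x^b_i=x_i$.

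Every solution gives the right answer. Define
\begin{equation}
\Delta_i:=\sum_a w_{i-1}(a)\,\alpha_i(x^a_{<i}\,x_i)-\sum_a w_i(a)\,\alpha_i(x^a_{\le i}),\qquad
V_i:=\sum_a w_i(a)\,c(x^a_{\le i}\,x_{>i}).
\end{equation}
The equations state that $\langle\Delta_i,\beta_i(x^b_{>i})\rangle=0$ whenever $x^b_i=x_i$. By \eqref{suffix},
\begin{equation}
V_{i-1}-V_i=\langle\Delta_i,\beta_i(x_{>i})\rangle=0.
\end{equation}
The output is therefore $V_n=V_0=c(x)$.
\end{proof}

The lemma describes a concrete training distribution. Fix a pool of $M=6nrm$ unlabeled test inputs, choose $a$, $b$ and $i$ uniformly, and output $x^a_{\le i}\,x^b_{>i}$. With probability $1-1/(2m)$, a training set of size $O(nM^2\log(nM))$ reveals all the matrices $H_i$. A learner that knows the pool then has risk at most $1/m$, on average over the pool. Nothing in this procedure depends on the target, and no input is reserved for describing it.

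In particular, every class of polynomial rank has short random plans for every $D^E$. Definition \ref{def_informative} further requires one distribution for all $m$, and a learner that is not told the pool. The next lemma provides both.

\begin{lemma}\label{lemma_plans}
For any pair $(\C,D^E)$, the following are equivalent: $(i)$ $\DD(\C,D^E)\neq\emptyset$; $(ii)$ the pair has short random plans; $(iii)$ the pair has short plans.
\end{lemma}

\begin{proof}
The proof is in Appendix \ref{proof_plans}.
\end{proof}

\begin{lemma}\label{lemma_matched}
If pseudorandom functions in $\mathsf{NC}^1$ exist, then there is an efficiently samplable $D^E$ such that $D^E\notin\DD(\C,D^E)$ for both classes in Theorem \ref{theorem_rank}$(ii)$.
\end{lemma}

\begin{proof}
We use the repetition argument of \cite{klpv,pw}. Push the negations in a formula for $F_k$ to its leaves, and let the polynomial $L=L(\lambda)$ bound the number of leaves. For large $n$, take the largest $\lambda$ with $(2\lambda L+2)^2\le n$. A test input consists of $L$ copies of $(y,\bar y)$ followed by zeros, where $y\in\bits^\lambda$ is uniform and $\bar y$ is its bitwise complement.

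Let the $j$th leaf read its literal from the $j$th copy. The result is an ordered monotone read-once formula whose value on this input is $F_k(y)$. A DFA with at most $n$ states evaluates it by storing the current position and the next position to be read, or the final answer. Labeled samples from $D^E$ can be generated with an oracle for $F_k$. A learner with risk at most $1/4$ would therefore predict $F_k$ on a fresh random input, which distinguishes it from a random function.
\end{proof}

For DFAs, the hard test distribution can even be the uniform distribution $U$. Assuming local pseudorandom generators with polynomial stretch, Daniely and Vardi \cite{dv} prove that no efficient algorithm weakly learns DFAs with $n$ states from uniform examples.

So far the training distribution has been tailored to the class and to the test distribution. The second result shows that one distribution can replace all of these choices.

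\begin{theorem}\label{theorem_universal}
For an effective class $\C$, the following are equivalent:
\begin{enumerate}[$(i)$]
\item $\DD(\C,D^E)\neq\emptyset$ for every test distribution $D^E$.
\item $\DD(\C,\Du)\neq\emptyset$.
\item $\Du\in\DD(\C,\Du)$.
\item There are one algorithm $\B$ and one polynomial $p$ that give short plans for $(\C,D^E)$ for every $D^E$.
\end{enumerate}
When they hold, $\Du\in\DD(\C,D^E)$ for every computable $D^E$.
\end{theorem}

No complexity assumption is used here. The equivalence of $(ii)$ and $(iii)$ says that, when the test distribution is $\Du$, matching the two distributions \emph{is} optimal for every effective class.

Although $\Du$ dominates every computable distribution, this alone does not make it a good training distribution. The useful samples are mixed with many others, and an efficient learner cannot tell which is which. The next lemma overcomes this by list decoding.

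\begin{lemma}\label{lemma_decode}
If $\C$ is effective and $(\C,\Du)$ has short plans, then $\Du\in\DD(\C,\Du)$.
\end{lemma}

\begin{proof}
The proof is in Appendix \ref{proof_decode}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem_universal}]
Both $(i)$ and $(iii)$ imply $(ii)$. Lemmas \ref{lemma_plans} and \ref{lemma_decode} show that $(ii)$ implies $(iii)$, and Lemma \ref{lemma_plans} shows that $(iv)$ implies $(i)$.

To go from $(ii)$ to $(iv)$, we use the principle of \cite{lv92} that the first bad instance is simple. Let $\B$ and $p$ give short plans for $(\C,\Du)$. Enumerate the rational distributions on $\bits^n$. Let $\psi(n,m)$ be the first one under which no plan of length at most $p(n,m^4)$ has error at most $1/m$ on all of $\C_n$. Since $\C$ is effective, $\psi$ is partial computable. Let $\gamma$ be its constant in \eqref{domination}.

Suppose that $\psi(n,m)$ is defined for some $m\ge1/\gamma$. Some plan of length at most $p(n,m^4)$ has error at most $m^{-4}$ under $\Du_n$ on every target. By \eqref{domination}, its error under $\psi(n,m)$ is at most $1/(\gamma m^2)\le1/m$, a contradiction. So for $m\ge1/\gamma$, every rational distribution has a plan of that length with error at most $1/m$. Every distribution on $\bits^n$ is within total variation distance $1/m$ of a rational one, and $(iv)$ follows after rescaling $m$ by a constant.

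Finally, if $D^E$ is computable, then \eqref{domination} gives $\Du_n\ge\gamma' D^E_n$ for a constant $\gamma'>0$. As in \cite{lv91}, the risk of the learner in $(iii)$ grows by at most a factor $1/\gamma'$ when it is tested on $D^E$.
\end{proof}

\begin{corollary}
DFAs, decision trees and polynomials over $\F_2$, of any fixed polynomial size, are learnable in polynomial time when both the training and the test distribution are $\Du$.
\end{corollary}

The universal distribution cannot be sampled. We therefore consider a time-bounded version, in the style of Levin \cite{levin}. Fix a universal machine with polynomial simulation overhead whose programs can be padded. To sample $\Df_n$, choose $k\ge1$ with probability $7\cdot8^{-k}$, and run a uniformly random $k$-bit program for $2^k$ steps. Return its output if this is an $n$-bit string, and $0^n$ otherwise. The expected running time is polynomial in $n$.

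\begin{theorem}\label{theorem_fast}
Assume that some language decidable in time $2^{O(k)}$ requires circuits of size $2^{\Omega(k)}$ at all large input lengths $k$. Let the concepts of $\C$ have circuits of polynomial size, and let $D^E$ be any test distribution. Then $\Df\in\DD(\C,D^E)$ in each of the following cases:
\begin{enumerate}[$(i)$]
\item $\DD(\C,D^E)$ contains an efficiently samplable distribution.
\item $\C$ has polynomial rank and $D^E$ is efficiently samplable.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases there is a random plan $\pi(\rho)$, computed from coins $\rho$ in time $\poly(n,m)$, whose expected error is at most $1/(3m)$. In case $(i)$ it consists of the training inputs, the learner's coins and the precision parameter. In case $(ii)$ it is given by Lemma \ref{lemma_splice}.

For fixed $c$ and $x$, the event that $\pi(\rho)$ leads to a wrong prediction on $x$ is decided by a circuit in $\rho$ of size at most $s=\poly(n,m)$. We may take $s\ge3m$. By Impagliazzo and Wigderson \cite{iw}, the assumption gives a generator $G$ with $O(\log s)$ seed bits, computable in time $\poly(s)$, that fools circuits of size $s$ with error $1/s$. Averaging over $x\sim D^E_n$, the plan $\pi(G(\sigma))$ has expected error at most $2/(3m)$ for a uniform seed $\sigma$.

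The learner draws $\sigma$, computes this plan, and looks for its strings in the training set. Each of them is printed in time $\poly(n,m)$ by a program of length $O(\log(2nm))$, which contains $n$, $m$, $\sigma$ and the position of the string in the list. Each therefore has probability at least $1/\poly(n,m)$ under $\Df_n$. A training set of polynomial size contains all of them with probability at least $1-1/(3m)$, so the risk is at most $1/m$.
\end{proof}

Thus one distribution, which depends on neither the class nor the test distribution, is as good as any efficiently samplable one up to a polynomial overhead. A related use of generators to dominate samplable distributions appears in \cite{af}. Under this assumption and that of \cite{dv}, DFAs satisfy $\Df\in\DD(\C,U)$ and $U\notin\DD(\C,U)$.

We now turn to the limitations. Theorem \ref{theorem_rank} might suggest that a training distribution can replace membership queries for any natural class. This is false, even if the training data may be revised many times. An \emph{$R$-stage learner} is a family of randomized polynomial-size circuits that operates as follows. In each of $R$ stages it submits a list of inputs, chosen using the earlier labels, and receives their labels. It then receives the test input and predicts its label.

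\begin{theorem}\label{theorem_readonce}
Let $\C$ be the class of all monotone read-once formulas. If pseudorandom functions in $\mathsf{NC}^1$ exist, then there are $\varepsilon>0$ and an efficiently samplable $D^E$ such that no $n^\varepsilon$-stage learner has risk at most $1/4$ for all $n$ and all $c\in\C_n$. In particular, $\DD(\C,D^E)=\emptyset$.
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{proof_readonce}.
\end{proof}

This class is exactly learnable in polynomial time from membership queries alone \cite{ahk}. Read-once formulas therefore separate all three ways of obtaining data. With a known variable order, matched training fails and a chosen training distribution succeeds. With an unknown order, every training distribution fails and adaptive queries succeed.

Our last result concerns DNF. Angluin and Kharitonov \cite{ak} make queries useless for DNF by placing digital signatures in the test inputs. That argument does not apply here, because the training distribution may depend arbitrarily on the test distribution and can thus contain valid signatures. We use instead a \emph{local generator}: a family $G:\bits^\lambda\to\bits^{\lambda^2}$ in which each output bit depends on a constant number of input bits, and whose output polynomial-size circuits distinguish from uniform with only negligible advantage \cite{ikos}.

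\begin{theorem}\label{theorem_dnf}
Let $\C_n$ be the class of DNF formulas with at most $n^2$ terms. If a local generator exists, then $\DD(\C,\Du)=\emptyset$. In particular, DNF is not learnable under the universal distribution.
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{proof_dnf}.
\end{proof}

\section{Conclusions}\label{conclusions}

A training distribution chosen without knowledge of the target makes automata, decision trees and sparse polynomials efficiently learnable for every test distribution. The effective classes with this property are exactly those learnable under the universal distribution, or equivalently from one fixed list of labeled inputs together with advice. Under cryptographic assumptions, DNF and monotone read-once formulas are not among them.

We have not determined whether monotone DNF or tree automata have this property, although both are learnable with adaptive queries. Our learners rely on linear algebra and decoding, and we do not know whether gradient methods can exploit spliced data in the same way. We also do not address the question, raised in \cite{perez}, of whether one-way functions are necessary for a mismatch to help.

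\begin{appendices}

\section{Proof of Lemma \ref{lemma_plans}}\label{proof_plans}

\begin{proof}
$(i)\Rightarrow(ii)$. Take as the plan the training inputs, the coins of the learner and $1^m$.

$(ii)\Rightarrow(iii)$. Draw $S=8m^2(q(n)+1)$ independent plans, each with expected error at most $1/(4m)$. For a fixed target, Hoeffding's inequality shows that their average error exceeds $1/(2m)$ with probability at most $e^{-S/(8m^2)}<2^{-q(n)}$. So some choice of the $S$ plans has average error at most $1/(2m)$ on every $c\in\C_n$. Concatenate these plans and predict by majority vote. The vote is wrong only if at least half of the plans are wrong, so its error is at most $1/m$.

$(iii)\Rightarrow(i)$. We write the plans into the probabilities of $D^T_n$, as is done for advice in \cite{perez}. For each $k\ge1$, fix a plan $\pi_k$ of length at most $p(n,2^k)$ with error at most $2^{-k}$ on every target. Let $b_1b_2\cdots$ be the concatenation of self-delimiting codes of $\pi_1,\pi_2,\dots$, and let $y_1,y_2,\dots$ be the concatenation of their lists of strings.

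Enumerate $\bits^n$ as $z_0,\dots,z_{2^n-1}$ in order of first appearance among the $y_j$, placing last the strings that never appear. Give $z_0$ weight $1$, give $z_j$ weight $(2j+b_j)^{-2}$ for $j\ge1$, and normalize to obtain $D^T_n$. The weights are strictly decreasing, and their sum lies in $[1,2]$.

Given $m$, let $k=\lceil\log_2(2m)\rceil$. The first $k$ plans occupy at most $J$ bits and contain at most $J$ strings, for a known $J=\poly(n,m)$. Put $\tau=(2J+1)^{-3}/20$. By Hoeffding's inequality and a union bound, with $O(\tau^{-2}(n+\log m))$ samples all empirical frequencies are within $\tau$ of the true probabilities, except with probability $1/(2m)$. Assume that they are. Then every $z_j$ with $j\le J$ occurs in the sample, because its probability exceeds $\tau$.

If $J\ge2^n$, the learner has seen the whole truth table. Otherwise it sorts the frequencies as $f_0\ge f_1\ge\cdots$. Sorting preserves the bound $|f_j-D^T_n(z_j)|\le\tau$, and $f_0\ge1/4$. Hence
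\begin{equation}
\left|\frac{f_j}{f_0}-\frac1{(2j+b_j)^2}\right|\le\frac{2\tau}{f_0}\le8\tau\qquad(1\le j\le J).
\end{equation}
The two possible values $(2j)^{-2}$ and $(2j+1)^{-2}$ differ by at least $20\tau$. The learner thus recovers $b_1,\dots,b_J$, and with them $\pi_k$. All the strings of $\pi_k$ are among $z_0,\dots,z_J$, so it knows their labels and can run $\B$. The risk is at most $1/(2m)+2^{-k}\le1/m$.
\end{proof}

\section{Proof of Lemma \ref{lemma_decode}}\label{proof_decode}

We use the following result of Guruswami and Sudan \cite{gs}. Given at most $L$ distinct points of $\F_{2^h}^2$, a degree bound $\ell$ and a threshold $A>\sqrt{\ell L}$, one can list in time $\poly(L,h)$ all polynomials of degree at most $\ell$ whose graphs contain at least $A$ of the points.

\begin{proof}
Let $\B$ and $p$ give short plans for $(\C,\Du)$. Fix an integer $k$, to be chosen proportional to $m$, and put $\ell=p(n,k)$.

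We first show that some good plan has a short description. Let $t=\lceil kZ_n\rceil-1$, so that $0\le t<k$ and $t/k<Z_n\le(t+1)/k$. The integer $k^2+t$ determines both $k$ and $t$. Given $n$ and this integer, approximate $\mu_n$ from below until reaching a rational measure $\mu'\le\mu_n$ of total mass greater than $t/k$. Then find the first plan $\pi$ of length at most $\ell$ such that $\err_{\mu'}(\pi,c)\le1/k$ for all $c\in\C_n$.

Such a plan exists because $\mu'\le\Du_n$, and the search is computable because $\C$ is effective. The measure $\mu_n-\mu'$ has mass less than $1/k$, so
\begin{equation}\label{good_plan}
\err_{\Du_n}(\pi,c)\le\frac{2}{kZ_n}\le\frac{2}{\gamma_0k}\qquad\text{for all }c\in\C_n.
\end{equation}

Next we locate this plan inside $\Du_n$. Let $h=\lfloor n/2\rfloor$. For $n\ge2$, read the first $2h$ bits of an $n$-bit string as a point of $\F_{2^h}^2$, using a fixed polynomial-time construction of the field. Let $P$ be the monic polynomial of degree $|\pi|$ whose lower coefficients are the bits of $\pi$. Let $\nu$ be the equal mixture of two distributions: the uniform distribution on the graph of $P$, padded with a zero if $n$ is odd, and the uniform distribution on the list $Q$ of $\pi$.

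The distribution $\nu$ is computed from $n$ and $k^2+t\le2k^2$. By \eqref{domination},
\begin{equation}\label{mixture}
\Du_n\ge\eta\,\nu,\qquad \eta:=\frac{\gamma}{4k^4},
\end{equation}
for a constant $\gamma\in(0,1]$. Rational values of $\gamma$ and $\gamma_0$ are built into the learner. Put $L=\lceil64\ell^2k/\eta^2\rceil$, which is polynomial in $n$ and $k$.

If $2^h<kL^2$, then $2^n<2k^2L^4$. Every string has probability at least $\gamma_02^{-n}$, so polynomially many samples reveal the whole truth table with probability $1-1/k$. Assume from now on that $2^h\ge kL^2$.

The learner draws $L$ samples. By \eqref{mixture}, each can be regarded as a uniform point of the graph of $P$ with probability $\eta/2$, and as a uniform element of $Q$ with probability $\eta/2$. Consider three bad events:
\begin{enumerate}[(1)]
\item Fewer than $\eta L/4$ samples are of the first kind. By the Chernoff bound, this has probability at most $e^{-\eta L/16}\le1/k$.
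\item Two samples of the first kind coincide. This has probability at most $L^2/2^h\le1/k$.
\item Some string of $Q$ is not sampled. Since $|Q|\le\ell$, this has probability at most $\ell e^{-\eta L/(2\ell)}\le1/k$.
\end{enumerate}
The learner runs the list decoder on the sampled points with threshold $\eta L/4>\sqrt{\ell L}$. It keeps each polynomial that encodes a plan all of whose strings were sampled, and forms the corresponding hypothesis with $\B$. This gives polynomially many hypotheses. If no bad event occurs, one of them comes from $\pi$.

Finally, the learner draws a fresh sample from $\Du_n$ and predicts with a hypothesis of least empirical error, or outputs $0$ if the list is empty. Polynomially many samples estimate all the errors to within $1/k$, except with probability $1/k$. By \eqref{good_plan}, the risk is at most
\begin{equation}
\frac{2}{\gamma_0k}+\frac2k+\frac4k.
\end{equation}
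This is at most $1/m$ for $k=\lceil(2/\gamma_0+6)m\rceil$.
\end{proof}

\section{Proof of Theorem \ref{theorem_readonce}}\label{proof_readonce}

As in \cite{ak}, the target will give uninformative labels to badly formed inputs. A read-once formula cannot check the variables that it also computes with, so it checks secret random copies of them. We use a sequence of increasingly tolerant checks, of which each stage of training can uncover only one. Hiding one layer per round is the pattern of Nemirovski's lower bound for parallel optimization \cite{nemirovski}.

Fix a large $\lambda$ and put $\delta=1/(16\lambda)$. We need the following form of Valiant's amplification \cite{valiant}.

\begin{lemma}\label{lemma_amplifier}
For every $\theta\in[0,1]$ and $N$, there is a random monotone formula $T_\theta$ on $N$ variables with $\poly(\lambda)$ leaves, where the polynomial does not depend on $\theta$ or $N$. Its leaves are independent, and each is a constant or a uniformly random variable. On any fixed input with a fraction $\phi$ of ones, with probability at least $1-2^{-\lambda}$,
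\begin{equation}\label{accurate}
T_\theta=1\ \text{ if }\ \phi\ge\theta+\delta,\qquad T_\theta=0\ \text{ if }\ \phi\le\theta-\delta.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi=(3-\sqrt5)/2$ and $\xi'=(3+\sqrt5)/2$. Each leaf is a uniform variable with probability $1/4$, the constant $1$ with probability $\xi-\theta/4$, and the constant $0$ otherwise. Its value is $1$ with probability $\xi+(\phi-\theta)/4$.

Combine the leaves in a complete tree of gadgets $(a\vee b)\wedge(a'\vee b')$. One level changes the probability $u$ of the value $1$ to $g(u)=u^2(2-u)^2$, and
\begin{equation}
g(u)-\xi=(u-\xi)\bigl(1+u(1-u)(\xi'-u)\bigr).
\end{equation}
For $u\in[1/8,7/8]$, the second factor is at least $1.1$. Starting at distance at least $\delta/4$ from $\xi$, the probability therefore leaves this interval on the correct side within $O(\log\lambda)$ levels. After that, the bounds $g(u)\le4u^2$ and $1-g(u)\le4(1-u)^2$ bring it within $2^{-\lambda}$ of $0$ or $1$ in $O(\log\lambda)$ more levels.
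\end{proof}

We call $T_\theta$ an \emph{amplifier}, and say that it is \emph{accurate} on an input if \eqref{accurate} holds there.

\begin{proof}[Proof of Theorem \ref{theorem_readonce}]
An input consists of $2\lambda$ blocks of $N$ bits, indexed by $(i,b)\in\{1,\dots,\lambda\}\times\bits$. For $y\in\bits^\lambda$, let $\Enc(y)$ have ones throughout the blocks $(i,y_i)$ and zeros elsewhere. The test input is $\Enc(y)$ for a uniform $y$.

We now draw a random target. Below, each occurrence of $T_\theta(i,b)$ is a new independent amplifier on block $(i,b)$. For $j=1,\dots,\lambda$, let $\theta_j=2j\delta\le1/8$, and let \emph{check $j$} consist of
\begin{equation}
X_j:=\bigvee_{i=1}^{\lambda}\bigl(T_{\theta_j}(i,0)\wedge T_{\theta_j}(i,1)\bigr),\qquad
Y_j:=\bigwedge_{i=1}^{\lambda}\bigl(T_{1-\theta_j}(i,0)\vee T_{1-\theta_j}(i,1)\bigr).
\end{equation}
An input \emph{passes} check $j$ if $X_j=0$ and $Y_j=1$. Draw a key $k$, and take a formula for $F_k$ with negations only at the leaves. Replace each literal asserting $y_i=b$ by $T_{1/2}(i,b)$, and call the result $c_{\lambda+1}$. The target is $c=c_1$, where
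\begin{equation}
c_j:=X_j\vee(Y_j\wedge c_{j+1}).
\end{equation}

The number of leaves is at most some $L=\poly(\lambda)$ that does not depend on $N$ or $k$. Take $N=\lambda^a$, with an integer $a$ such that $N\ge100L^2$. With probability at least $0.99$ no variable occurs twice. In that case, simplifying the constants shows that $c\in\C_n$, where $n=2\lambda^{a+1}$. Put $\varepsilon=1/(a+2)$, so that $n^\varepsilon\le\lambda$. At input lengths not of this form, let $D^E_n$ be uniform.

For each $j$, define \emph{rule $j$} for labeling an input $z$. If $z$ fails one of the checks $1,\dots,j$, take the first such check $j'$ and output $X_{j'}(z)$. Otherwise, let $\phi_{i,b}$ be the fraction of ones in block $(i,b)$, let $y_i$ be a value of $b$ that maximizes it, and output $F_k(y)$. This rule uses only the first $j$ checks and at most one call to $F_k$.

We claim that rule $j$ outputs $c(z)$ whenever all amplifiers in the checks $j,\dots,\lambda$ and in $c_{\lambda+1}$ are accurate on $z$. If $z$ fails one of the first $j$ checks, this follows from the definition of $c$. Otherwise $z$ passes check $j$, and accuracy gives
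\begin{equation}
\phi_{i,1-y_i}<\theta_j+\delta,\qquad \phi_{i,y_i}>1-\theta_j-\delta\qquad\text{for every }i.
\end{equation}
For $j'>j$ we have $\theta_j+\delta\le\theta_{j'}-\delta$, so $z$ passes check $j'$ as well. Also $\theta_j+\delta\le1/2-\delta$, so every amplifier in $c_{\lambda+1}$ outputs the value at $y$ of the literal that it replaced. Hence $c(z)=F_k(y)$, which proves the claim.

Suppose now that a $\lambda$-stage learner has risk at most $1/4$ on all of $\C_n$. On the random target $c$, it predicts correctly with probability at least $0.74$. Consider a simulated run, with the same coins, in which the inputs of stage $j$ are labeled by rule $j$.

In the simulated run, the inputs of stage $j$ are determined by the coins, the key and the checks $1,\dots,j-1$. Conditioned on these, the amplifiers named in the claim still have their original distribution. By Lemma \ref{lemma_amplifier} and a union bound, all simulated labels equal the true ones except with probability $\poly(\lambda)2^{-\lambda}$. When they do, the two runs coincide, by induction on the stages.

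The test input $\Enc(y)$ is independent of the target. Except with probability $L2^{-\lambda}$, all amplifiers are accurate on it. It then passes every check and has label $F_k(y)$. So the simulated learner predicts $F_k(y)$ with probability at least $0.74-o(1)$.

The simulation needs only the checks, which are independent of $k$, and an oracle for $F_k$. Replace the oracle by a random function. The uniform string $y$ is among the polynomially many oracle calls with probability $o(1)$, so the prediction is now correct with probability at most $1/2+o(1)$. Fixing the checks by averaging gives a polynomial-size distinguisher with constant advantage, a contradiction.

Finally, short plans give a one-stage learner, so $\DD(\C,D^E)=\emptyset$ by Lemma \ref{lemma_plans}.
\end{proof}

\section{Proof of Theorem \ref{theorem_dnf}}\label{proof_dnf}

The proof combines Theorem \ref{theorem_universal} with the tree construction of \cite{ggm}, the encoding of indices in \cite{dv}, and the verification of a computation by a DNF in \cite{ak}.

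\begin{proof}
Suppose that $\DD(\C,\Du)\neq\emptyset$, and take $\B$ and $p$ from Theorem \ref{theorem_universal}$(iv)$. Fix an integer $d$ such that $p(\lambda^3,4)\le\lambda^{d-1}$ for all large $\lambda$. Let $\lambda$ be a large power of two, and put $n=\lambda^3$.

Let $G$ be the generator, with each output bit depending on $\kappa$ input bits. For a seed $s\in\bits^\lambda$, put $s_\emptyset=s$, and recursively split $G(s_u)$ into $\lambda$ strings $s_{u1},\dots,s_{u\lambda}$ of length $\lambda$. For $u\in\{1,\dots,\lambda\}^d$, let $f_s(u)$ be the first bit of $s_u$. Since $d$ is constant, $G$ is applied polynomially many times. Replacing its outputs by uniform strings one at a time, from the root downwards, shows that the table of $f_s$ is pseudorandom.

With $W=\kappa^d$, we can write
\begin{equation}
f_s(u)=P_u\bigl(s[j_1(u)],\dots,s[j_W(u)]\bigr),
\end{equation}
where $s[j]$ is the $j$th bit of $s$. The indices and the predicate $P_u$ do not depend on $s$. They are found by a constant number of lookups in the description of $G$, each of which takes $O(\lambda^2\log^2\lambda)$ gates. Hence there is a circuit $\Gamma$ of fan-in two, with at most $n$ inputs and gates in total, that maps the $d\log_2\lambda$ bits of $u$ to the bits
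\begin{equation}
z_{t,j}=\mathbbm{1}\{j\neq j_t(u)\}\quad(t\le W,\ j\le\lambda),\qquad v_b=P_u(b)\quad(b\in\bits^W).
\end{equation}
Let $\Enc(u)$ list the values of all inputs and gates of $\Gamma$, padded with zeros to length $n$.

A string is not of the form $\Enc(u)$ exactly when some gate has the wrong value or some padding bit is $1$. This condition is a DNF with at most $4n$ terms. Add to it, for each $b\in\bits^W$, the term
\begin{equation}
v_b\wedge\bigwedge_{t=1}^{W}\ \bigwedge_{j:\,s[j]\neq b_t}z_{t,j}.
\end{equation}
On $\Enc(u)$, this term holds exactly when $P_u(b)=1$ and $s[j_t(u)]=b_t$ for all $t$. The resulting DNF $c_s$ has at most $4n+2^W\le n^2$ terms. It equals $f_s(u)$ on $\Enc(u)$, and it equals $1$ on all other strings.

Take a plan of length at most $p(n,4)\le\lambda^{d-1}$ that has error at most $1/4$ on all of $\C_n$ when the test input is $\Enc(u)$ for a uniform $u$. Build this plan into a distinguisher that receives a table $f$. The distinguisher labels each string of the plan by $f(u')$ if it equals some $\Enc(u')$, and by $1$ otherwise. It then draws a uniform $u$ and accepts if $\B$ predicts $f(u)$ on $\Enc(u)$.

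If $f=f_s$, it accepts with probability at least $3/4$. If $f$ is uniform, the plan reads the entry $u$ with probability at most $1/\lambda$, so it accepts with probability at most $1/2+1/\lambda$. This contradicts the pseudorandomness of the table.
\end{proof}

\end{appendices}

\end{document}
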